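# How Often Can the Prox Be Skipped? Sharp Oracle Trade-offs for Star-Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Loizou [15] introduced ProxSkip-VIP for regularized variational inequalities with a $\mu$-quasi-strongly monotone, $\ell$-star-cocoercive operator. With exact oracles it needs $O(\kappa\ln\frac1\epsilon)$ operator calls and $O(\sqrt\kappa\ln\frac1\epsilon)$ proximal calls, where $\kappa=\ell/\mu$. We study which pairs $(\tau,\nu)$ of leading constants are possible in these two bounds, for dimension-free guarantees as $\kappa\to\infty$.

When the order of the calls is fixed in advance, the optimal trade-off over all randomized algorithms is $\tau=(2\nu\arcsin\frac1{2\nu})^2$ for $\nu\ge0.55$. Deterministic algorithms that choose the order adaptively also need $\tau>1$ for every finite $\nu$. A retuned ProxSkip-VIP attains $(1,1)$, so its coin flips beat both classes. For unrestricted randomized algorithms we find the optimal trade-off for $\nu\ge0.53$, in a model where the operator may drift around a fixed solution. In that model ProxSkip-VIP is Pareto optimal, constants included. Both exact curves also hold in federated learning with an even number of clients and unlimited message sizes.

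## 1. Introduction

Regularized minimization, minimax problems and multi-player games lead to the regularized variational inequality problem (VIP): find $x^*\in\mathbb R^d$ such that

$$\langle F(x^*),x-x^*\rangle+R(x)-R(x^*)\ge0,\qquad\forall x\in\mathbb R^d.\tag{1}$$

When $\mathbf{prox}_{\gamma R}$ is expensive, one wants to call it much less often than $F$. In federated learning (FL), for example, a proximal call is a communication round. ProxSkip [8] and its extension ProxSkip-VIP [14, 15] call the prox only when a biased coin comes up heads.

The orders $\kappa$ and $\sqrt\kappa$ of their two costs agree with known lower bounds for each cost alone [1, 7]. Those bounds leave two questions open. How much of one resource can be saved by spending more of the other? And does the coin achieve something that no fixed schedule can?

**Main Contributions** Suppose accuracy $\epsilon$ costs $\tau\kappa\ln\frac1\epsilon$ operator calls and $\nu\sqrt\kappa\ln\frac1\epsilon$ proximal calls. Our results concern these constants for large $\kappa$ and unrestricted dimension.

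- For fixed schedules, we determine the least $\tau$ for every $\nu\ge0.55$ and show that $\nu<1/2$ is impossible. With the proximal budget of a retuned ProxSkip-VIP, every fixed-schedule algorithm needs $\pi^2/9$ times as many operator calls.
- For deterministic algorithms with adaptive timing, the least $\tau$ is $1+\frac1{12\nu^2}+O(\nu^{-3})$. Hence randomness is necessary to skip at no leading-order cost in operator calls with $\nu$ finite.
- For arbitrary randomized algorithms and drifting operators, we determine the least $\tau$ for every $\nu\ge0.53$. It equals $1$ exactly when $\nu\ge1$.
- One new method, ProxSkip-Arc, attains both exact curves. The curves carry over to FL with an even number of clients.

## 2. Preliminaries

**Assumption 1 (Main Settings)** *The function $R$ is proper, lower semicontinuous and convex. Problem (1) has a solution $x^*$, and with $h^*=F(x^*)$, for all $x$,*

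$$\langle F(x)-h^*,x-x^*\rangle\ge\max\Big\{\mu\|x-x^*\|^2,\ \tfrac1\ell\|F(x)-h^*\|^2\Big\}.\tag{2}$$

*Moreover, $\|x^*\|^2+\|h^*\|^2/(\mu\ell)\le1$.*

This is the setting of [15] with a normalized initial error. Put $\delta=\kappa^{-1/2}$. After dividing $F$ and $R$ by $\sqrt{\mu\ell}$, we assume $\mu=\delta$ and $\ell=1/\delta$.

An algorithm knows $\kappa$ and is defined in every dimension. It queries exact values $F(x)$ and $\mathbf{prox}_{\gamma R}(z)$ at arbitrary $x,z,\gamma$, and then outputs $\hat x$. We impose no span condition. Its *schedule* is the sequence of the types of its calls. We consider three models.

- **FIX.** The algorithm may be randomized, but its schedule is one predetermined sequence.
- **DET.** The algorithm is deterministic, and its schedule may depend on the answers.
- **FREE.** The algorithm is arbitrary, and it must tolerate *drift*. That is, the operator answering a call may depend on the schedule so far. All these operators satisfy Assumption 1 with the same $R$, $x^*$ and $h^*$.

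In FIX and DET there is a single operator. A guarantee in FREE holds in particular for a single operator.

A pair $(\tau,\nu)$ is *attainable* if the following holds for every $\lambda>1$, all sufficiently large $\kappa$, and then all sufficiently small $\epsilon$. Some algorithm achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on every instance, using in expectation at most $\lambda\tau\kappa\ln\frac1\epsilon$ operator calls and $\lambda\nu\sqrt\kappa\ln\frac1\epsilon$ proximal calls. Let $\tau_{\rm FIX}(\nu)$, $\tau_{\rm DET}(\nu)$ and $\tau_{\rm FREE}(\nu)$ be the infima of the attainable $\tau$.

**The baseline.** Theorem 1 of [15] uses step sizes $\gamma<1/(2\ell)$ and gives the pair $(2,\sqrt2)$. Its proof gives more. For coin probability $p$, let $V_t=\|x_t-x^*\|^2+(\gamma/p)^2\|h_t-h^*\|^2$. Inequality (24) of [15] states that

$$\mathbb E_t V_{t+1}\le\|x_t-x^*-\gamma(F(x_t)-h^*)\|^2+(1-p^2)(\gamma/p)^2\|h_t-h^*\|^2 .$$

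For $\gamma=1/\ell$ and $p=\kappa^{-1/2}$, condition (2) bounds the right side by $(1-1/\kappa)V_t$, with or without drift. So ProxSkip-VIP attains $(1,1)$.

**Two curves.** For $0<\phi<\pi/2$ define

$$(S,\Theta)=\begin{cases}(2\sin\phi,\ 2\phi)&\text{in FIX},\\(1+\sin\phi,\ 1+\phi)&\text{in FREE},\end{cases}\qquad \tau(\phi)=\frac{\Theta^2}{S^2},\quad\nu(\phi)=\frac1S,\quad\rho(\phi)=\frac{\Theta\cos\phi}S .$$

In FREE we also allow $\phi=0$.

## 3. Algorithm: ProxSkip-Arc

The method uses a Lyapunov function with a cross term $2s\langle x-x^*,h-h^*\rangle$. Operator calls push $s$ down, and a proximal call restores it. Operator calls are most efficient at $s=0$. A fixed schedule has to sweep $s$ through an interval. A coin restores $s$ in expectation after every step, so it can hold $s$ near $0$.

Fix $\phi$. Put $\omega=\delta S/\Theta$, $s_0=\sin\phi$, and

$$s_{j+1}=s_j-\omega\sqrt{1-s_j^2},\quad B_j=1+j\omega^2,\quad A_j=2+2\delta(s_0-s_j)-B_j,\quad Q_j=\begin{pmatrix}A_j&s_j\\s_j&B_j\end{pmatrix}.$$

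In FIX, let $p=1$ and let $J$ be the first index with $s_{J+1}<-\sin\phi$. In FREE, let $p=\omega$ and let $J$ be the first index with $s_{J+1}<0$. Let $\hat A,\hat s,\hat B$ be the entries of $\hat Q=Q_J+(Q_{J+1}-Q_J)/p$. Finally set

$$\begin{pmatrix}-\gamma_j\\ \gamma_j'\end{pmatrix}=Q_{j+1}^{-1}\begin{pmatrix}s_{j+1}-s_j\\ \omega^2\end{pmatrix},\qquad\theta=\min\{\hat A,\hat B\},\qquad\chi=1-\frac{\theta+\hat s}{\theta(1+s_0)}.$$

**Algorithm 1** ProxSkip-Arc

```
Input: angle φ, number of rounds N. Start from x = h = 0.
Step(j):  g = F(x) − h;   x ← x − γ_j g;   h ← h + γ'_j g
for N rounds do
    Step(0), Step(1), ..., Step(J−1)
    repeat Step(J) until a coin with heads probability p shows heads
    y = prox_R(x − h)
    (x, h) ← (x + χ(y − x), h + χ(y − x))
end for
Output: x
```

### 3.1. Convergence Analysis

**Theorem 1 (Convergence of ProxSkip-Arc)** *Let Assumption 1 hold, possibly with drift. Fix either variant and an angle with $\rho(\phi)\ge1/2$. For sufficiently large $\kappa$, Algorithm 1 satisfies*

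$$\mathbb E\|x-x^*\|^2\le\frac{2}{\cos^2\phi}\,\theta^{-N},\qquad\theta=1+\delta S+O(\delta^2).$$

*A round makes $\Theta^2/(\delta S)+O(1)$ operator calls in expectation. Hence $(\tau(\phi),\nu(\phi))$ is attainable.*

The proof is in Appendix B.

### 3.2. Lower Bounds

Our main result, proved in Appendix C, bounds the two costs jointly.

**Theorem 2 (Joint Lower Bound)** *Consider FIX or FREE. Let $\alpha,\beta>0$ satisfy*

$$\inf_{0<\phi<\pi/2}\{\alpha\tau(\phi)+\beta\nu(\phi)\}>1,\tag{3}$$

*and let $\kappa\ge\kappa_0(\alpha,\beta)$. Suppose that, on every instance, an algorithm makes at most $T$ operator calls and $N$ proximal calls in expectation. Then some instance of the model, in a sufficiently large dimension, has*

$$\mathbb E\|\hat x-x^*\|^2\ge\frac15\exp\Big(-\frac{\alpha T}\kappa-\frac{\beta N}{\sqrt\kappa}\Big).$$

*In this instance $R$ is the indicator of a subspace and the operators are continuous.*

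Together the two theorems give the exact trade-offs (Appendix D).

**Corollary 3** *In FIX and FREE, no pair with $\nu<1/2$ is attainable. Moreover,*

$$\tau_{\rm FIX}(\nu)=\Big(2\nu\arcsin\frac1{2\nu}\Big)^2\quad\text{for }\nu\ge0.55,$$

$$\tau_{\rm FREE}(\nu)=\begin{cases}\nu^2\big(1+\arcsin(\frac1\nu-1)\big)^2&\text{for }0.53\le\nu\le1,\\ 1&\text{for }\nu\ge1.\end{cases}$$

Here are some values.

| $\nu$ | 2 | 1 | 2/3 | 0.55 |
|---|---|---|---|---|
| $\tau_{\rm FIX}$ | 1.022 | $\pi^2/9\approx1.097$ | 1.279 | 1.576 |
| $\tau_{\rm FREE}$ | 1 | 1 | 1.032 | 1.160 |

In FREE, the probability $p=\kappa^{-1/2}$ is therefore the exact threshold for skipping without extra operator calls. The next theorem, proved in Appendix E, shows that no deterministic triggering rule can replace the coin.

**Theorem 4 (Deterministic Algorithms)** *As $\nu\to\infty$,*

$$\tau_{\rm DET}(\nu)=1+\frac1{12\nu^2}+O(\nu^{-3}).$$

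*Since $\tau_{\rm DET}$ is nonincreasing, $\tau_{\rm DET}(\nu)>1$ for every finite $\nu$.*

## 4. Connection with Federated Learning

Let $n$ clients hold operators $f_i$ with $\sum_if_i(x^*)=0$. Assume that each $f_i$ satisfies (2) with $f_i(x^*)$ in place of $h^*$, and that $\|x^*\|^2+\frac1{n\mu\ell}\sum_i\|f_i(x^*)\|^2\le1$.

In each communication round the server announces a number $K$. Every client makes $K$ adaptive calls to its own operator, and then all parties may exchange everything they know. The server produces the output. In FIX the numbers $K$ are predetermined, which includes the intermittent communication pattern of [12]. In FREE they may depend on coins and on earlier messages, and the operators may drift.

**Theorem 5 (Complexity in FL)** *For every even $n\ge2$, Theorems 1 and 2 and Corollary 3 hold in this setting. Here $T$ counts operator calls per client and $N$ counts communication rounds.*

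The proof is in Appendix F.

**Comparison with Existing Literature** The closest lower bound is due to Guille-Escuret et al. [7]. They show that gradient descent is exactly optimal under a restricted secant inequality and an upper error bound. This already gives $\tau\ge1$ for deterministic methods. Their adversary maintains a sphere of candidate solutions, using the fact that star conditions constrain each query separately. We build on that idea, but we must hide the pair $(x^*,h^*)$ from two oracles and control the inner product of its hidden parts.

The communication lower bounds of [1, 2] concern span-type methods and do not determine a joint curve. Giselsson's rate for Peaceman–Rachford splitting [6] corresponds to $\nu=1/2$, but it uses the exact resolvent of a strongly monotone, cocoercive operator. For smooth strongly convex minimization, [4, 8] show that skipping can preserve the rate of gradient descent, and [10] finds the exact gradient complexity of span methods when proximal calls are free. Performance estimation [5] is used in [11] to analyze local updates in given algorithms. To our knowledge, the two curves and the separation between random and deterministic timing are new.

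| Result | Model | $(\tau,\nu)$ | Matching lower bound |
|---|---|---|---|
| ProxSkip-VIP as stated in [14, 15] | FREE | $(2,\sqrt2)$ | orders only |
| ProxSkip-VIP, retuned | FREE | $(1,1)$ | Corollary 3 |
| ProxSkip-Arc, $p=\omega$ | FREE | $(\tau_{\rm FREE}(\nu),\nu)$, $0.53\le\nu\le1$ | Corollary 3 |
| ProxSkip-Arc, $p=1$ | FIX | $(\tau_{\rm FIX}(\nu),\nu)$, $\nu\ge0.55$ | Corollary 3 |

Table 1: Leading constants of the operator and proximal complexities under Assumption 1.

## 5. Limitations

For $\nu$ between $1/2$ and the ranges in Corollary 3, Theorem 2 still applies, but we do not determine the whole curve. The FREE lower bound uses drift, and we do not know whether drift can be removed. The separations of ProxSkip-VIP from FIX and DET do not use drift. Theorem 4 is proved for problem (1) only. Finally, the hard operators need not be monotone, so smaller operator classes may allow better trade-offs.

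## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] A. Beznosikov, V. Samokhin, and A. Gasnikov. Distributed saddle-point problems: Lower bounds, optimal and robust algorithms. arXiv:2010.13112, 2020.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[4] L. Condat and P. Richtárik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. arXiv:2207.12891, 2022.

[5] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 2014.

[6] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. arXiv:1506.01556, 2015.

[7] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

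[8] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

[11] Z. Wang and Y. Wang. Local updates in distributed optimization: Provable acceleration and topology effects. arXiv:2601.03442, 2026.

[12] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

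[14] S. Zhang, S. Choudhury, S. U. Stich, and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. *ICLR*, 2024.

[15] S. Zhang and N. Loizou. ProxSkip for stochastic variational inequalities: A federated learning algorithm for provable communication acceleration. *OPT Workshop*, 2022.

# Supplementary Material

## Appendix A. Useful Lemmas

**Lemma 6 (Supporting Lines)** *In both variants, $\rho$ decreases from $1$ to $0$ on $(0,\pi/2)$ with negative derivative. The function $\tau$ increases from $1$, and $\nu$ decreases to $1/2$. For each $\phi_0\in(0,\pi/2)$ there are $\alpha_*,\beta_*>0$ such that $\alpha_*\tau+\beta_*\nu\ge1$ everywhere, with equality at $\phi_0$. They satisfy*

$$\frac{\beta_*}{\alpha_*}=\frac{2\Theta(1-\rho)}{\cos\phi}\Big|_{\phi=\phi_0}.\tag{4}$$

**Proof** The derivative of $\ln\rho$ is $\frac1\phi-\frac1{\sin\phi\cos\phi}$ in FIX and $\frac1{1+\phi}-\frac1{\cos\phi}$ in FREE. Both are negative. Since $S'=\Theta'\cos\phi$,

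$$\tau'=2\Theta\Theta'(1-\rho)/S^2>0,\qquad\nu'=-\Theta'\cos\phi/S^2<0 .$$

Thus $-\tau'/\nu'=2\Theta(1-\rho)/\cos\phi$ is increasing. Under (4), $\alpha_*\tau+\beta_*\nu$ is minimized at $\phi_0$, and we scale the minimum to $1$. The endpoint limits are immediate. ■

The next lemma is a form of the standard random rotation argument; see [13], and [3] for linear oracles. Write $P_E$ for the orthogonal projection onto $E$.

**Lemma 7 (Random Rotation)** *Let $\Pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^d$ of dimension $d/2$. Fix a subspace $E_*$, and let $O$ be a Haar random orthogonal matrix. A procedure starts with $E=\{0\}$ and makes at most $k$ adaptive moves of the following kinds:*

1. *choose $x$ and learn $O^\top x$;*
2. *enlarge $E$ inside $E_*$ and learn $O$ on $E$;*
3. *if $E$ is $\Pi$-invariant, choose $x$ and learn $O\Pi O^\top x$.*

*Fix $k$, $\dim E_*$ and $\zeta\in(0,1)$. With probability tending to $1$ as $d\to\infty$, uniformly over procedures, every chosen $x$ satisfies, for the current $E$,*

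$$\|P_{E_*\cap E^\perp}O^\top x\|\le\zeta\,\mathrm{dist}(O^\top x,E).\tag{5}$$

**Proof** Draw $O$ only as needed, and let $W$ be the subspace on which it has been drawn. Given the past, $O$ is uniform among the orthogonal extensions of $O|_W$. The component of a chosen $x$ orthogonal to $OW$ therefore has a preimage with uniformly random direction in $W^\perp$. Realize this direction as that of $P_{W^\perp}z$ for a fresh standard Gaussian vector $z$. Then $O^\top x\in W+\mathbb Rz$.

Draw $k$ such Gaussians in advance, and let $Z$ be the span of their projections onto $V$ and $V^\perp$. By induction, $W\subset E+Z$ at all times. For a move of kind 3, this uses that $E+Z$ is then $\Pi$-invariant.

The space $Z$ is the sum of uniformly random $k$-dimensional subspaces of $V$ and $V^\perp$. Hence $\mathbb E\|P_{E_*}P_Z\|_{\rm Frob}^2=2k\dim E_*/d$, and $\|P_{E_*}P_Z\|\le\zeta/2$ with probability tending to $1$. On this event write $O^\top x=e+z'$ with $e\in E$ and $z'\in Z$. The left side of (5) is at most $\zeta\|z'\|/2$, while $\mathrm{dist}(O^\top x,E)\ge\mathrm{dist}(z',E_*)\ge\|z'\|/2$. ■

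**A scalar recursion.** All our lower bounds use the following recursion. Its state is a pair $0<H<X$, which will be the squared norms of the hidden parts of $h^*$ and $x^*$. Write

$$C=X-H,\qquad c=\sqrt C,\qquad q=C/X.$$

A *discard* lowers $X$ and $H$ by the same amount. A *block* has a length $K\ge1$ and an angle $\phi\in[0,\pi/2)$. Let $\bar t=\min\{t,K-t\}$ in FIX and $\bar t=t$ in FREE. For the block define

$$\omega=\frac{\delta\cos\phi}q,\quad\psi_t=\max\{0,\phi-\omega\bar t\},\quad m_t=\frac{\cos\phi}{\cos\psi_t},\quad a_t=\frac{\delta Xm_t}c,\quad b_t=c\Big(\frac{m_{t-1}}{m_t}-1\Big).$$

Since $m_0=1$ and $a_tb_t=\delta X(m_{t-1}-m_t)$, we have

$$ca_t+\sum_{j=1}^ta_jb_j=\delta X\qquad(1\le t\le K).\tag{6}$$

The block moves the state to

$$X^+=X-\sum_{t=1}^K(a_t^2+a_tb_t),\qquad H^+=H-\sum_{t=1}^K(b_t^2+a_tb_t).$$

In FIX, $m_K=1$, so $\sum_ta_tb_t=0$. In FREE, $b_t\ge0$, and $(a_t,b_t)$ does not depend on $K$.

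**Lemma 8 (Slow Decay)** *Assume (3) and fix $L\ge1$. For all sufficiently small $\delta$ there is a rule, depending only on the current state, that chooses a discard and an angle before each block and has the following property. Start from $(X,H)=(\frac23,\frac13)$. After any $k$ blocks, each of length at most $L/\delta$ and of total length $T$, we have $0<H<X$ and*

$$X\ge\tfrac13\exp(-\alpha\delta^2T-\beta\delta k).$$

*At the start of each block, $q$ is bounded below by a positive constant independent of $\delta$. If $\alpha\tau(\bar\phi)>1$ for some $\bar\phi\in(0,\pi/2)$, the rule can also ensure $\phi\le\bar\phi$ and $q\ge\rho(\bar\phi)$ in every block.*

**Proof** *One block.* The following estimates are uniform for $K\le L/\delta$ and for $(q,\phi)$ in a compact subset of $(0,1)\times[0,\pi/2)$. We have $a_t=c\omega/\cos\psi_t$. Taylor expansion gives $|b_t|=c(\omega\tan\psi_t+O(\delta^2))$. The only exception is the middle step of an odd-length FIX block, where $b_t=0$. Hence

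$$C-C^+=\sum_t(a_t^2-b_t^2)=C\,(K\omega^2+O(\delta^2)).$$

Comparison with $\int_0^\phi\tan^2\psi\,d\psi$ gives $\sum_t\omega\tan^2\psi_t\le\Theta'(\tan\phi-\phi)+O(\delta)$, where $\Theta'=2$ in FIX and $\Theta'=1$ in FREE. Also $C\omega=\delta X\cos\phi$, and in FREE $\sum_ta_tb_t\le\delta X(1-\cos\phi)$. In both variants,

$$0\le H-H^+\le\delta X(S-\Theta\cos\phi)+O(\delta^2)X.\tag{7}$$

Consequently,

$$\ln\frac C{C^+}=\delta^2K\frac{\cos^2\phi}{q^2}+O(\delta^2),\qquad0\le\ln\frac H{H^+}\le\delta\,\frac{S-\Theta\cos\phi}{1-q}+O(\delta^2).\tag{8}$$

*The rule.* Choose $\lambda>1$ such that $(\alpha_0,\beta_0)=(\alpha,\beta)/\lambda^2$ satisfies $\alpha_0\tau+\beta_0\nu\ge1$ everywhere. Let $\sigma>0$ be small. If $q<\sigma/2$, discard until $q=\sigma/2$. Then take

$$\phi=\begin{cases}\arccos(\sigma q)&\text{if }\sigma/2\le q<\sigma,\\ \rho^{-1}(q)&\text{if }\sigma\le q\le1-\sigma,\\0&\text{if }q>1-\sigma.\end{cases}$$

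A block changes $q$ by $O(\delta)$, and a block with $\phi=0$ lowers $q$. By induction every block starts with $q\in[\sigma/2,1-\sigma/2]$. So (8) applies throughout, and $C,H$ stay positive.

Define a Lipschitz weight $w:[0,1]\to[0,1]$ as follows. On $[\sigma,1-\sigma]$ let $w(q)=\min\{1,\alpha_0\tau(\rho^{-1}(q))\}$. Let $w$ be constant on $[1-\sigma,1]$, equal to $1$ on $[0,\sigma/2]$, and affine on $[\sigma/2,\sigma]$. For small $\sigma$,

$$w\,\frac{\cos^2\phi}{q^2}\le\lambda\alpha_0,\qquad(1-w)\,\frac{S-\Theta\cos\phi}{1-q}\le\lambda\beta_0.\tag{9}$$

We check the three ranges of $q$.

- For $\sigma\le q\le1-\sigma$, the left sides are $w/\tau(\phi)\le\alpha_0$ and $(1-w)/\nu(\phi)\le\beta_0$.
- For $q>1-\sigma$, the second vanishes. The first is at most $\alpha_0\tau(\rho^{-1}(1-\sigma))/(1-\sigma)^2$, which tends to $\alpha_0$ as $\sigma\to0$.
- For $q<\sigma$, the first is at most $\sigma^2$. The second is at most $2\beta_0\nu(\rho^{-1}(\sigma))/(1-\sigma)$, which tends to $\beta_0$.

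*The potential.* Let

$$\Psi=-\ln H+\int_0^{\ln(H/C)}w\Big(\frac1{1+e^z}\Big)\,dz.$$

As a function of $(-\ln C,-\ln H)$, it has the Lipschitz gradient $(w(q),1-w(q))$. By (8) and (9), a block raises $\Psi$ by at most

$$\lambda\alpha_0\delta^2K+\lambda\beta_0\delta+O(\delta^2)\le\alpha\delta^2K+\beta\delta .$$

A discard keeps $C$ fixed and takes place where $w=1$, so it does not change $\Psi$. Initially $\Psi=\ln3$. Since $0\le w\le1$, we always have $\Psi\ge\min\{-\ln C,-\ln H\}\ge-\ln X$. This proves the bound on $X$.

For the last claim, choose $\lambda$ and $\sigma$ so that also $\alpha_0\tau(\bar\phi)\ge1$ and $\sigma\le\rho(\bar\phi)\le1-\sigma$. Then $w=1$ on $[0,\rho(\bar\phi)]$, so we may discard up to $q=\rho(\bar\phi)$ at no cost. ■

## Appendix B. Proof of Theorem 1

**Proof** Put $u=x-x^*$ and $v=h-h^*$. For a matrix $Q$ with entries $A,s,B$, write $Q[u,v]=A\|u\|^2+2s\langle u,v\rangle+B\|v\|^2$.

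*Parameters.* For $j\le J$ we have $|s_j|\le\sin\phi$. Therefore

$$A_{j+1}-A_j=2\delta\omega\sqrt{1-s_j^2}-\omega^2\ge\omega^2(2\rho(\phi)-1)\ge0 .$$

So $A_j,B_j,\hat A,\hat B\ge1$. For small $\delta$, the matrices $Q_0,\dots,Q_{J+1}$ are positive definite and $-1\le\hat s\le0$. In FREE the latter holds because $\hat s=s_J-\sqrt{1-s_J^2}$ and $0\le s_J<\omega$.

Each step lowers $\arcsin s_j$ by $\omega+O(\omega^2)$. Hence, in both variants,

$$\omega(J+1/p)=\Theta+O(\delta),\qquad s_0-\hat s=S+O(\delta).$$

It follows that $\hat B=1+\omega^2(J+1/p)$ and $\hat A=2+2\delta(s_0-\hat s)-\hat B$ both equal $1+\delta S+O(\delta^2)$. A round makes $J+1/p=\Theta^2/(\delta S)+O(1)$ operator calls in expectation.

*Operator steps.* Let $G=F(x)-h^*$, $g=G-v$ and $\mathbf r=(s_{j+1}-s_j,\omega^2)^\top$. Expanding the square gives

$$\begin{aligned}Q_{j+1}[u-\gamma_jg,v+\gamma_j'g]={}&Q_j[u,v]+(\mathbf r^\top Q_{j+1}^{-1}\mathbf r-\omega^2)\|g\|^2\\&+(A_{j+1}-A_j)\|u\|^2+\omega^2\|G\|^2-2(s_j-s_{j+1})\langle G,u\rangle.\end{aligned}$$

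By (2), both $\|u\|^2$ and $\|G\|^2$ are at most $\langle G,u\rangle/\delta$. Since $A_{j+1}-A_j+\omega^2=2\delta(s_j-s_{j+1})$, the second line is nonpositive. Also $\mathbf r^\top Q_{j+1}^{-1}\mathbf r\le\omega^2$, because

$$Q_{j+1}-\frac{\mathbf r\mathbf r^\top}{\omega^2}=\begin{pmatrix}A_{j+1}-1+s_j^2&s_j\\s_j&B_j\end{pmatrix}\succeq0.$$

Thus the value of $Q_{j+1}$ after Step($j$) is at most the value of $Q_j$ before it.

Let $Y_k$ be the error pair after $k$ consecutive uses of Step($J$). From $Q_{J+1}=(1-p)Q_J+p\hat Q$ we get

$$p\,\hat Q[Y_{k+1}]\le Q_J[Y_k]-(1-p)Q_J[Y_{k+1}].$$

Multiply by $(1-p)^k$ and sum over $k\ge0$. The expected value of $\hat Q$ just before the proximal call is then at most $Q_J[Y_0]$. This is at most the value of $Q_0$ at the start of the round.

*Proximal step.* We have $x^*=\mathbf{prox}_R(x^*-h^*)$, and $2\,\mathbf{prox}_R-I$ is nonexpansive. So $z=2y-(x-h)-(x^*+h^*)$ satisfies $\|z\|\le\|u-v\|$. The update keeps $u-v$ and replaces $u+v$ by $(1-\chi)(u+v)+\chi z$, where $0\le\chi\le1$. By convexity, the new errors satisfy

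$$\begin{aligned}\theta Q_0[u^+,v^+]&\le\tfrac{\theta(1+s_0)}2\big((1-\chi)\|u+v\|^2+\chi\|u-v\|^2\big)+\tfrac{\theta(1-s_0)}2\|u-v\|^2\\&=\tfrac{\theta+\hat s}2\|u+v\|^2+\tfrac{\theta-\hat s}2\|u-v\|^2\ \le\ \hat Q[u,v].\end{aligned}$$

Each round therefore divides the expected value of $Q_0$ by at least $\theta$. Finally, $Q_0[u,v]\ge\cos^2\phi\,\|u\|^2$, and the initial value is at most $2$. ■

## Appendix C. Proof of Theorem 2

**Proof** Choose $\lambda>1$ such that $(\alpha,\beta)/\lambda^3$ still satisfies (3). We apply Lemma 8 to this pair, with $\delta'=\lambda\delta$ in place of $\delta$ and with a large constant $L$.

Cut the operator calls of a schedule into blocks. A block ends at a proximal call, at termination, or when it has $\lfloor L/\delta'\rfloor$ calls. A run with $\hat T$ operator calls and $\hat N$ proximal calls has at most $\hat N+1+2\delta'\hat T/L$ blocks. For large $L$ and small $\delta$, its final state satisfies

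$$X\ge\tfrac14\exp(-\alpha\delta^2\hat T-\beta\delta\hat N).\tag{10}$$

We carry out the construction below for the first $\Lambda$ calls, where $\Lambda>T+N$ is chosen at the end.

*Step 1: the hidden directions.* Let $V$ have dimension $d/2$, and let $R$ be its indicator. Every proximal call then returns the projection $\Pi$ onto $V$. Fix $x^*\in V$ and $h^*\in V^\perp$ with squared norms $\frac23$ and $\frac13$. The point $x^*$ solves (1) whenever $F(x^*)=h^*$.

Let $\mathbf a\ne0$ and $\mathbf b$ be orthogonal vectors in $\mathbb R^k$. A *cell* of type $(\mathbf a,\mathbf b)$ is a list of $k$ orthonormal vectors such that:

- it is orthogonal to all earlier cells;
- its span is $\Pi$-invariant;
- $x^*$ and $h^*$ have coordinates $\mathbf a$ and $\mathbf b$ on it.

For large $d$, such a cell exists if the parts of $x^*$ and $h^*$ outside the earlier cells have norms at least $\|\mathbf a\|$ and $\|\mathbf b\|$. To see this, work orthogonally to the earlier cells. Choose a line in $V$ on which $x^*$ has a projection of norm $\|\mathbf a\|$. Choose a $(k-1)$-dimensional subspace of $V^\perp$ on which $h^*$ has a projection of norm $\|\mathbf b\|$. Map $\mathbb R^k$ isometrically onto their sum, sending $\mathbf a$ and $\mathbf b$ to these projections. The image of the standard basis is the cell.

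We realize the scalar recursion by cells.

- A discard of size $z^2$ is a cell of type $((z,0),(0,z))$.
- A FIX block is one cell $(e_1,\dots,e_K)$ of type $((a_t)_t,(-b_t)_t)$.
- A FREE block has one cell $(e_t,e_t')$ per call, of type $((a_t,\sqrt{a_tb_t}),(-b_t,\sqrt{a_tb_t}))$. This cell depends only on the schedule so far.

There are finitely many schedules of length at most $\Lambda$. So $x^*$, $h^*$ and all cells lie in a $\Pi$-invariant space $E_*$ whose dimension does not depend on $d$.

Let $E$ be the span of the *revealed* vectors. A discard is revealed at once, $e_t$ is revealed at call $t$ of its block, and the $e'_t$ are revealed when their block ends. Between blocks, $E$ is $\Pi$-invariant. At those times the parts of $x^*$ and $h^*$ in $E^\perp$ are orthogonal and have squared norms $X$ and $H$.

*Step 2: an admissible answer.* Let $E^-$ and $E^+$ be the values of $E$ just before and after $e_t$ is revealed. Put

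$$y_t=P_{E^-}x^*,\qquad g_t=P_{E^+}h^*-ce_t,\qquad G_t(x)=g_t+x-y_t.$$

Let $\xi$ and $\eta$ be the parts of $x^*$ and $h^*$ orthogonal to $E^+$. Then

$$x^*-y_t=a_te_t+\xi,\qquad h^*-g_t=ce_t+\eta,\qquad\langle\xi,\eta\rangle=\sum_{j\le t}a_jb_j.$$

The first two vectors lie in $E_*\cap(E^-)^\perp$. Their squared norms are at most $X$, the value at the start of the block. By (6), their inner product is $\delta'X$. They are distinct, since $\|h^*-g_t\|^2\ge qX>\delta'X$ for small $\delta$. So the ratio

$$M_t(x)=\frac{\langle G_t(x)-h^*,x-x^*\rangle}{\max\{\|x-x^*\|^2,\|G_t(x)-h^*\|^2\}}$$

is continuous on $\mathbb R^d$. The value $G_t(x)$ satisfies (2) exactly when $M_t(x)\ge\delta$.

Suppose the projection of $r=x-y_t$ onto $E_*\cap(E^-)^\perp$ has norm at most $\zeta\|r\|$. The numerator is then at least

$$\delta'X+\|r\|^2-2\zeta\|r\|\sqrt X\ge(\delta'-\zeta)(X+\|r\|^2).$$

The denominator is at most $(1+\zeta)(X+\|r\|^2)$. Fixing a sufficiently small $\zeta\le1/4$, we get

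$$M_t(x)\ge\bar\delta:=(\delta+\delta')/2.\tag{11}$$

*Step 3: the operators.* Now number the operator calls consecutively across blocks. Let $\pi_j(x)$ be $(M_j(x)-\delta)/(\bar\delta-\delta)$, clipped to $[0,1]$. Define

$$F_t(x)=\sum_{j\le t}\pi_j(x)\prod_{i<j}(1-\pi_i(x))\,G_j(x)+\prod_{i\le t}(1-\pi_i(x))\,(h^*+x-x^*).$$

At each $x$, the values satisfying (2) form a convex set. Every value with positive weight belongs to it. Thus $F_t$ is continuous, satisfies (2), and has $F_t(x^*)=h^*$.

In FIX, answer every call with the single operator $F_{\hat T}$. In FREE, answer operator call $t$ with $F_t$, and use $h^*+x-x^*$ after the first $\Lambda$ calls.

Define the *ideal answer* at call $t$ by the formula for $F_t(x)$ with $\pi_t$ replaced by $1$. It lies in $x+E^+$. In both models it equals the true answer whenever (11) holds.

*Step 4: rotation.* Rotate the instance by a Haar random $O$. The subspace becomes $OV$, and each operator $F$ becomes $x\mapsto OF(O^\top x)$.

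A run with ideal answers is a procedure of Lemma 7. Operator calls use moves 1 and 2. Proximal calls occur between blocks and use move 3. We treat the output as one more chosen point. With probability tending to $1$ as $d\to\infty$, all chosen points satisfy (5). Since $y_t\in E^-$, this gives (11) at every operator call. By induction, the true run then coincides with the ideal run.

Suppose also that the algorithm stops within $\Lambda$ calls. With $r=O^\top\hat x-P_Ex^*$ for the final $E$,

$$\|\hat x-Ox^*\|^2\ge X+\|r\|^2-2\zeta\|r\|\sqrt X\ge(1-\zeta^2)X.$$

By Markov's inequality, the exceptional events have total probability at most $(T+N)/\Lambda+o(1)$. So (10) and Jensen's inequality give

$$\mathbb E\|\hat x-Ox^*\|^2\ge\frac{15}{64}\Big(e^{-\alpha\delta^2T-\beta\delta N}-\frac{T+N}\Lambda-o(1)\Big).$$

Take $\Lambda$ large and then $d$ large. The claimed bound holds on average over $O$, and hence for some $O$. ■

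## Appendix D. Proof of Corollary 3

**Proof** Take a supporting line $(\alpha_*,\beta_*)$ from Lemma 6. Apply Theorem 2 to $\lambda(\alpha_*,\beta_*)$, let $\epsilon\to0$, and then let $\lambda\downarrow1$. Every attainable pair $(\tau,\nu)$ satisfies $\alpha_*\tau+\beta_*\nu\ge1$. In particular, $\nu=\nu(\phi_0)$ forces $\tau\ge\tau(\phi_0)$. By (4), the limit $\phi_0\to0$ gives $\tau\ge1$, and the limit $\phi_0\to\pi/2$ gives $\nu\ge1/2$.

Theorem 1 matches these bounds when $\rho(\phi_0)\ge1/2$. We have $\rho>0.52$ at $\nu=0.55$ in FIX, and $\rho>0.51$ at $\nu=0.53$ in FREE. Larger $\nu$ corresponds to larger $\rho$. Eliminating $\phi_0$ gives the formulas. In FREE, the angle $\phi=0$ covers all $\nu\ge1$. ■

## Appendix E. Proof of Theorem 4

**Proof** Algorithm 1 with $p=1$ is deterministic. So $\tau_{\rm DET}(\nu)\le\tau_{\rm FIX}(\nu)=1+\frac1{12\nu^2}+O(\nu^{-4})$.

For the lower bound we use a resisting oracle [9]. It commits to the coordinates of a block only after the block has ended.

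*Parameters.* Fix a large $\nu$ and let $\phi_0=\arcsin\frac1{2\nu}\le\frac14$. The FIX supporting line at $\phi_0$ has

$$\beta_*/\alpha_*=\tfrac43\phi_0^3+O(\phi_0^5),\qquad1/\alpha_*=1+\phi_0^2+O(\phi_0^4).$$

Since $\tau(2\phi_0)=1+\frac43\phi_0^2+O(\phi_0^4)$, we have $\alpha_*\tau(2\phi_0)>1$. Apply the FIX case of Lemma 8 with

$$(\alpha,\beta)=(1+\phi_0^3)(\alpha_*,\beta_*),\qquad L=1,\qquad\bar\phi=2\phi_0,$$

and with $\delta'=(1+10\phi_0^3)\delta$ in place of $\delta$. Every block then has $\phi\le2\phi_0$ and $q\ge1/2$. Form blocks as in Appendix C.

*The oracle.* Call a unit vector *fresh* if it is orthogonal to all queries and all directions chosen so far. Enough fresh vectors exist in large dimension. A repeated operator query receives its old answer and is otherwise ignored.

Let $\bar x$ and $\bar h$ be the parts of $x^*$ and $h^*$ assigned before the current block, and put $a=\delta'X/c$. At the $t$-th query $x$ of the block, choose a fresh $e_t$ and answer

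$$G=\bar h+x-\bar x-a\sum_{j<t}e_j-ce_t.$$

This answer does not depend on the length of the block. The rest of the instance is built as follows.

- When the block ends, give $x^*$ and $h^*$ the coordinates $a_t$ and $-b_t$ on $e_t$. Add $\sum_ta_te_t$ to a spanning set of $V$.
- For a discard of size $z^2$, take two fresh directions. Give $x^*$ the coordinate $z$ on the first, which joins $V$. Give $h^*$ the coordinate $z$ on the second.
- Answer a proximal call by projecting onto the part of $V$ built so far.
- Treat the output as a query. Then add two fresh directions as for a discard, with coordinates $\sqrt X$ and $\sqrt H$.

All other coordinates are zero. Later additions to $V$ are orthogonal to earlier queries, so the proximal answers are correct for the indicator of $V$. We have $x^*\in V$. We also have $h^*\perp V$, because $\sum_ta_tb_t=0$ in each block. Finally, $\|\hat x-x^*\|^2\ge X$.

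Define $F$ by the recorded answers at the queried points, and by $h^*+x-x^*$ elsewhere. No queried point equals $x^*$.

*Verification of (2).* For the query above put

$$r=x-\bar x-\sum_{j<t}a_je_j,\qquad\Delta=\sum_{j<t}(a_j+b_j-a)e_j.$$

Let $\xi$ and $\eta$ be the parts of $x^*$ and $h^*$ on directions chosen after $e_t$. Then

$$x-x^*=r-a_te_t-\xi,\qquad G-h^*=r+\Delta-(c-b_t)e_t-\eta.$$

The vectors $r$ and $\Delta$ are orthogonal to $e_t,\xi,\eta$. By (6),

$$\langle G-h^*,x-x^*\rangle=\langle r,r+\Delta\rangle+\delta'X-a_tb_t.$$

Here $a_t,b_t=O(\delta\sqrt X)$. The two squared norms in (2) are at most $\|r\|^2+X$ and $\|r+\Delta\|^2+(1+O(\delta))X$. For either $z\in\{r,r+\Delta\}$ we have $\langle r,r+\Delta\rangle\ge\frac12\|z\|^2-\frac12\|\Delta\|^2$. So (2) holds if $\delta\le1/2$ and

$$(\delta'-\delta)X\ge\tfrac12\|\Delta\|^2+O(\delta^2)X.\tag{12}$$

We have $|a_j-a|\le a\phi^2/2$ and $Ka^2\le2\delta'X$. By (7), $\sum_jb_j^2\le\frac23\phi^3\delta'X+O(\delta^2)X$. Hence

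$$\tfrac12\|\Delta\|^2\le\big(\tfrac23\phi^3+\tfrac12\phi^4\big)\delta'X+O(\delta^2)X\le8\phi_0^3\delta'X+O(\delta^2)X.$$

Since $\delta'-\delta=10\phi_0^3\delta$ and $8\delta'\le9.25\,\delta$, condition (12) holds for small $\delta$.

*Conclusion.* There are at most $N+1+2\delta'T$ blocks. By Lemma 8, an attainable pair $(\tau,\nu)$ must satisfy

$$(1+O(\phi_0^3))\,(\alpha_*\tau+\beta_*\nu+2\beta_*\tau)\ge1=\alpha_*\tau(\phi_0)+\beta_*\nu.$$

Since $\beta_*=O(\phi_0^3)$, this gives $\tau\ge\tau(\phi_0)-O(\phi_0^3)=1+\frac1{12\nu^2}-O(\nu^{-3})$. ■

## Appendix F. Proof of Theorem 5

**Proof** *Upper bound.* Use the consensus reformulation of [8, 15]. Equip $(\mathbb R^d)^n$ with the averaged inner product, let $F(x_1,\dots,x_n)=(f_i(x_i))_i$, and let $R$ be the indicator of $\{x_1=\dots=x_n\}$. Assumption 1 holds, operator calls are local, and the prox is averaging. The server tosses the coins of each round in advance. It outputs the mean of the final iterates, which does not increase the error.

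*Lower bound.* Use Steps 1–3 of Appendix C, with communications in place of proximal calls. Let $U=2\Pi-I$, so that $Ux^*=x^*$ and $Uh^*=-h^*$. Give half of the clients the operator $F$ constructed there, and give the others $x\mapsto UF(Ux)$. Each client's operator satisfies (2), and their values at $x^*$ sum to zero. The ideal answers lie in $x+E^+$ for the first half and in $x+UE^+$ for the second. Rotate all operators by the same Haar random $O$.

Fix a client and one of its calls in the ideal run. Its query depends only on the earlier communication rounds and on its own earlier calls in the current round. This part of the run is a procedure of Lemma 7.

- For each earlier round, first enlarge the revealed space to the value of $E$ at the end of that round. This space is $U$-invariant, so it suffices to compute the ideal answers of all clients.
- In the current round, enlarge the revealed space call by call, along $E$ or $UE$ according to the client's half.

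Thus (11) holds at $O^\top x$, or at $UO^\top x$ for the second half, with probability tending to $1$. The same argument gives (5) for the server's output. A union bound over the at most $n\Lambda+1$ points shows that the true and ideal runs coincide with probability tending to $1$. The rest of Step 4 and Appendix D apply unchanged. ■
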